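\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assm}{Assumption}
\newcommand{\POA}{{\rm POA}}

\begin{document}

\title{The Worst-Case Price of Anarchy of Interdependent Security with Coinsurance and Multi-Hop Infections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study La's population game of interdependent security, in which nodes may protect themselves or buy partial insurance, and infections travel up to $K$ hops. La's bound on the price of anarchy (POA) is exponential in $K$ on supercritical networks, and can be of order $D^K$ in the maximum degree $D$. Under the same hypotheses, we determine the largest possible POA of every network, for every coverage level and every ratio of protected to unprotected losses. With these two quantities fixed, the POA is $O(KD/\log(1+KD))$, and it is $O(D^{1-1/K})$ for fixed $K\ge2$. Both estimates follow from one bound that, combined with La's, gives the worst case over networks within an absolute constant whenever $D$ times the indirect attack probability is at least three. We also show that a bounded degree moment of any order above two makes the worst case polynomial in $K$, while a bounded second moment need not.
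\end{abstract}

\begin{IEEEkeywords}
Coinsurance, degree distribution, interdependent security, population game, price of anarchy.
\end{IEEEkeywords}

\section{Introduction}

A node that protects itself against attacks also shields its neighbors, but it has no reason to count their benefit. Selfish nodes therefore invest too little. This is a basic difficulty of {\em interdependent security} (IDS) \cite{KH}. The resulting loss is measured by the {\em price of anarchy} (POA), which compares the social cost at a Nash equilibrium (NE) with the optimal one.

La \cite{La} introduced a population game for IDS on a large network with a given degree distribution. Each node protects itself, buys insurance or does nothing, and an infection travels at most $K$ hops. His main result on efficiency \cite[Theorem 7]{La} is
\begin{equation}
\POA\le 1+\mu\,e_{\max}. \label{eq:La}
\end{equation}
Here $\mu$ is the average degree and $e_{\max}$ is the exposure to attacks through one neighbor when nobody is protected. On a supercritical network the bound is exponential in $K$. It is described in \cite{La} as tight, because some games attain it.

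The model of \cite{La} assumes that the coverage level $\xi$ and the ratio $\rho$ of protected to unprotected losses satisfy $\xi+\rho<1$. The bound (\ref{eq:La}) makes no use of the slack $\sigma=1-\xi-\rho$. We show that any fixed positive slack, however small, replaces the exponential growth by sublinear growth.

Under the hypotheses of \cite[Theorem 7]{La}, we obtain the following results. Worst cases are taken over the cost of protection and the remaining terms of the insurance contract.

\begin{enumerate}
\item We give the exact worst-case POA for every network and every $(\rho,\xi)$. It never exceeds (\ref{eq:La}). It is strictly smaller whenever $\sigma>\xi/(De_{\max})$, where $D$ is the maximum degree (Theorem~\ref{thm:exact}).

\item We prove an explicit upper bound. For fixed $(\rho,\xi)$ it is $O(KD/\log(1+KD))$, and it is $O(D^{1-1/K})$ if $K\ge2$ is also fixed. A variant holds without La's condition on the cost of protection (Theorem~\ref{thm:upper}).

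\item Let $\beta$ be the indirect attack probability. If $\beta D\ge3$, our bound and (\ref{eq:La}) together determine the worst case over networks within a factor of $35$, uniformly in $K$, $D$, $\beta$, $\rho$ and $\xi$ (Theorem~\ref{thm:lower}).

\item For fixed $(\rho,\xi)$ and $q>1$, a bound on the degree moment of order $q+1$ can replace the bound on $D$. The POA is then $O((K/\log K)^{q/(q-1)})$, and this order cannot be improved in general. For $q=1$ the POA can be exponential in $K$ (Theorem~\ref{thm:moment}).

\item For fixed $(\rho,\xi)$ and every fixed supercritical network, the worst case is asymptotic to $K/\ln K$ times a constant that we identify (Theorem~\ref{thm:sharp}).
\end{enumerate}

The reason for these results is that an NE cannot leave a node exposed unless protection is expensive. When protection is expensive, a planner whose cost is far below the equilibrium cost can afford to protect only a few nodes. Protecting a few nodes, in turn, reduces the exposure only by a limited amount.

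Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} recalls the model. The results are stated in Section~\ref{sec:main} and evaluated on an example in Section~\ref{sec:num}. Section~\ref{sec:conc} concludes, and the appendices contain the proofs.

\section{Related literature}\label{sec:related}

The closest work is \cite{La}. The model, the bound (\ref{eq:La}), and the threshold structure of NEs and social optima all come from that paper. La later studied the internalization of externalities \cite{La2} and degree correlations \cite{La3} in related population games. We know of no earlier improvement of (\ref{eq:La}).

The inefficiency of security investments has been examined in other models by Lelarge and Bolot \cite{LB} and by Jiang, Anantharam and Walrand \cite{JAW}. Hota and Sundaram \cite{HS} consider a degree-based vaccination game for SIS epidemics. They work with an ordered family of threshold states, as we do, and bound the {\em difference} between equilibrium and optimal costs in terms of the mean degree.

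In the inoculation game of Aspnes, Chang and Yampolskiy \cite{ACY}, the POA on $n$ nodes can be of order $n$. Kumar et al.\ \cite{KRSS} added a hop limit and proved the bound $D+1$ for one hop. Without a hop limit, DiCicco, Poskanzer and Reichman \cite{DPR} proved a tight bound of order $\sqrt{nD}$, whose upper half had been stated in \cite{CDK}. They use the maximum degree to limit what one inoculation can achieve, and so do we. Their game has finitely many players, perfect protection and no insurance, and a node suffers at most one loss. Their bounds do not apply here.

The order $K/\log K$ is familiar from Roughgarden's analysis of selfish routing with polynomial latencies \cite{R}. Our lower bounds borrow the idea of Pigou's example used there: the safe option is priced so that it is only just unattractive. Insured nodes also resemble the agents with biased costs of Meir and Parkes \cite{MP}. In our game, however, nodes of different degrees cause and suffer different amounts of harm, and protected nodes still bear losses. These features produce the dependence on the degrees.

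\section{Model and problem formulation}\label{sec:model}

We use the model of \cite{La} with shorter notation.

\subsection{Population game}

The nodes of degree $d\in\{1,\dots,D\}$ form a continuum of mass $m_d\ge0$, where $\sum_dm_d=1$ and $m_D>0$. Let
\[
\mu=\sum_d d\,m_d,\quad w_d=\frac{d\,m_d}{\mu},\quad \kappa=\sum_d w_d(d-1).
\]
Each node chooses protection ($P$), insurance ($I$) or no action ($N$). An attack infects a protected node with probability $p_P$ and any other node with probability $p_U$, where $0\le p_P<p_U\le1$. An infected node attacks each neighbor with probability $\beta\in(0,1]$, up to $K\ge1$ hops from the first victim. We call $({\bf m},K,\beta,p_P,p_U)$ a {\em network}, and say that it is {\em supercritical} if $\beta p_U\kappa>1$. Put
\[
\Delta p=p_U-p_P,\quad \theta=\beta\,\Delta p,\quad S(x)=\sum_{k=0}^{K-1}x^k .
\]

{\bf i. Exposure --} If a mass $y_d$ of population $d$ is protected, the exposure is $e=\gamma S(\lambda)$, where
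\begin{align*}
\gamma&=\frac{\beta}{\mu}\sum_d d\,(p_Um_d-\Delta p\,y_d),\\
\lambda&=\frac{\beta}{\mu}\sum_d d(d-1)(p_Um_d-\Delta p\,y_d).
\end{align*}
Note that $\lambda\le D\gamma$. The largest exposure is $e_{\max}=\beta p_US(\beta p_U\kappa)$.

{\bf ii. Costs --} A node is attacked directly with probability $\tau>0$. The expected loss per attack is $L_P$ for a protected node and $L_U$ otherwise, with $0\le L_P<L_U$. We choose the monetary unit so that $\tau L_U=1$, and write $\rho=L_P/L_U$. With $a_d=1+de$, the costs are
\begin{align*}
C_{d,P}&=\rho a_d+c,\qquad C_{d,N}=a_d,\\
C_{d,I}&=a_d+c_I-\min\{Cov,\ \xi(a_d-ded)^+\}.
\end{align*}
Here $c$ is the cost of protection and $\xi\in(0,1]$ is the coverage level. The premium $c_I$, the deductible $ded$ and the coverage limit $Cov$ are nonnegative.

\subsection{Equilibria and social cost}

At an NE, every action used by a positive mass of a population is a cheapest action for that population. An NE exists because the costs are continuous \cite[Theorem 2.1.1]{Sandholm}. Insurance payments are transfers, so the social cost is
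\begin{align}
SC&=\sum_d\big(y_dC_{d,P}+(m_d-y_d)C_{d,N}\big)\nonumber\\
&=1+(c-1+\rho)\sum_dy_d\nonumber\\
&\qquad+\Big(\mu-(1-\rho)\sum_d d\,y_d\Big)e. \label{eq:SC}
\end{align}
The POA is the largest value of $SC$ at an NE divided by the minimum of $SC$. We ask three questions.
\begin{itemize}
\item[Q1] How large can the POA of a given network be?
\item[Q2] What is the worst case over networks of maximum degree $D$?
\item[Q3] Which features of the degree distribution govern the growth in $K$?
\end{itemize}

\section{Main analytical results}\label{sec:main}

The following standing assumption is \cite[Assumption 2]{La}. It is in force in all our statements.

\begin{assm}\label{assm}
(a) $\rho<1-\xi$, and (b) $c>c_I+ded$.
\end{assm}

We write
\[
\sigma=1-\xi-\rho\in(0,1),\qquad \eta=1/\sigma .
\]
The bound (\ref{eq:La}) also requires that protection cost at least $\tau(L_U-L_P)$, that is,
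\begin{equation}
c\ge1-\rho. \tag{C}
\end{equation}
We say explicitly when (C) is assumed.

\subsection{Threshold states}

For $u\in[0,1]$, {\em state $u$} is the state in which the protected nodes are a mass $u$ of nodes with the highest degrees. Its largest unprotected degree is
\[
\delta(u)=\max\Big\{d:\sum_{j\ge d}m_j>u\Big\}\quad(u<1),
\]
and we set $\delta(1)=0$. Let $\gamma(u),\lambda(u),e(u)$ be the values of $\gamma,\lambda,e$ in state $u$, and define
\begin{align*}
v(u)&=\frac1\mu\int_u^1\delta(x)\,dx,& \alpha(u)&=\rho+(1-\rho)v(u),\\
B(u)&=1+(c-1+\rho)u,& E(u)&=\mu\,\alpha(u)\,e(u).
\end{align*}
Thus $v(u)$ is the probability that a random neighbor is unprotected, and $\gamma(u)=\beta p_P+\theta v(u)$. By (\ref{eq:SC}), $SC(u)=B(u)+E(u)$. The indirect loss $E$ is continuous and strictly decreasing, with $E(0)=\mu e_{\max}$.

\begin{lemma}\label{lem:thr}
The protected masses at any NE are those of some state $s$, and the social cost is minimized at some state $t\ge s$. If $s<1$, then
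\begin{equation}
c\ge\sigma\big(1+\delta(s)e(s)\big). \label{eq:price}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:thr}.
\end{IEEEproof}

The first sentence of the lemma is contained in \cite[Theorems 1, 4 and 6]{La}, and we prove it only for completeness. Inequality (\ref{eq:price}) is the information that the proof of (\ref{eq:La}) leaves unused.

\subsection{Price of anarchy of a given network}

Let $k(s)=(\sigma\delta(s)e(s)-\xi)^+$ and
\[
F(s,t)=\frac{1+k(s)\,s+E(s)}{1+k(s)\,t+E(t)}.
\]

\begin{theorem}\label{thm:exact}
Fix a network and $(\rho,\xi)$. The largest POA over all $(c,c_I,ded,Cov)$ satisfying Assumption~\ref{assm} and (C) is
\[
W=\max_{0\le s\le t\le1}F(s,t).
\]
Moreover, $W\le1+\mu e_{\max}$, with equality if and only if $\rho\,p_P=0$ and $\sigma De_{\max}\le\xi$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

On a supercritical network, therefore, (\ref{eq:La}) is attained only if the slack $\sigma$ is exponentially small in $K$.

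\subsection{Worst case over networks}

For $x>0$, let $\Phi_K(x)$ be the unique positive solution of
\[
\Phi=(1+x/\Phi)^{K-1}.
\]
It is nondecreasing in $x$, and
\begin{align}
x^{1-1/K}\le\Phi&\le2x^{1-1/K} &&\text{if }x\ge2^{K-1},\label{eq:phi1}\\
\tfrac12(K-1)x\le\Phi\ln\Phi&\le(K-1)x &&\text{if }x\le2^{K-1}.\label{eq:phi2}
\end{align}
To see this, put $H=x/\Phi$, so that $H(1+H)^{K-1}=x$. In the first case $H\ge1$, and hence $H^K\le x\le(2H)^K$. In the second case $H\le1$, and hence $H/2\le\ln(1+H)\le H$. The upper bound in (\ref{eq:phi2}) holds for every $x$.

Define
\begin{equation}
\Psi(\Lambda)=\max\Big\{\eta,\ \rho\,\eta^{1-\frac1{2K}}\sqrt\Lambda,\ \Phi_K\Big(\frac{\eta\Lambda}4\Big)\Big\}. \label{eq:Psi}
\end{equation}
The next two theorems form our main result.

\begin{theorem}\label{thm:upper}
Consider any network, and let $\Lambda=\theta D$.
\begin{enumerate}
\item[(a)] If (C) holds, then $\POA\le1+4\Psi(\Lambda)$.
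\item[(b)] Whether or not (C) holds,
\[
\POA\le\eta+4\max\big\{\Psi(\Lambda),\ (\rho\eta)^{1-\frac1{2K}}\sqrt\Lambda\big\}.
\]
\item[(c)] If (C) holds and all nodes have the same degree, then $\POA\le2+(K+1)\eta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

For fixed $(\rho,\xi)$, the estimates for $\Phi_K$ give
\[
\POA=O\Big(\frac{KD}{\log(1+KD)}\Big),
\]
and $\POA=O(D^{1-1/K})$ if $K\ge2$ is fixed. By comparison, the largest value of the right-hand side of (\ref{eq:La}) for given $(K,D,\beta)$ is
\[
M=1+\beta D\,S\big(\beta(D-1)\big).
\]
Part (c) shows that a large average degree does not by itself cause a large POA.

\begin{theorem}\label{thm:lower}
Fix $K$, $D$, $\beta$, $\rho$ and $\xi$ with $\beta D\ge3$. Let $W^\star$ be the supremum of $W$ over all networks with these values of $K$, $D$ and $\beta$. Then
\[
\tfrac17\min\{M,\Psi(\beta D)\}\le W^\star\le5\min\{M,\Psi(\beta D)\}.
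\]
The lower bound holds already for a network with $p_P=0$, $p_U=1$ and at most two distinct degrees.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Each term of (\ref{eq:Psi}) comes from a different network. The first comes from a regular network in which nobody protects. The second comes from a network whose hubs are protected but keep being attacked by unprotected nodes of lower degree. The third comes from a network in which unprotected hubs sustain the spread.

\subsection{Role of the degree distribution}

For heavy-tailed degrees one would like a bound that does not involve $D$. For $q\ge1$, let
\[
\nu_q=\Big(\sum_dw_d(d-1)^q\Big)^{1/q}.
\]
This quantity is controlled by the degree moment of order $q+1$, and $\nu_1=\kappa$. For $q>1$, write $q^*=q/(q-1)$.

\begin{theorem}\label{thm:moment}
(a) For every network and every $q>1$, whether or not (C) holds,
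\[
\POA\le\eta+\eta\max\big\{4(1+\kappa),\ (3K\theta\nu_q)^{q^*}\big\}.
\]
(b) Fix $(\rho,\xi)$, $q\ge1$ and $\nu>1$. As $K\to\infty$, the supremum of $W$ over networks with hop limit $K$ and $\nu_q\le\nu$ is
\[
\Theta\big((K/\ln K)^{q^*}\big)\ \text{ if }q>1,\qquad \Theta(\nu^K)\ \text{ if }q=1.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:moment}.
\end{IEEEproof}

The bound (\ref{eq:La}) depends on the degrees only through their first two moments. By part (b), no bound that uses only upper limits on these moments can avoid exponential growth, while any higher moment suffices. For a single network we can also find the leading constant.

\begin{theorem}\label{thm:sharp}
Fix $(\rho,\xi)$ and $({\bf m},\beta,p_P,p_U)$ with $\beta p_U\kappa>1$. As $K\to\infty$,
\[
W=(1+o(1))\ \eta\ \frac{\Delta p}{p_U}\ \frac{D-1}{\kappa}\ \frac{K}{\ln K}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
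\end{IEEEproof}

The degrees enter this constant only through $(D-1)/\kappa$, which equals one for regular networks and exceeds one otherwise.

\section{Numerical results}\label{sec:num}

The first example of \cite{La} has $D=20$, $\beta=0.85$, $p_P=0$, $p_U=1$, $\rho=0.1$ and $\xi=0.8$. It satisfies Assumption~\ref{assm} and (C), with $\eta=10$ and $\Lambda=17$. Table~\ref{tab} evaluates both bounds for the uniform degree distribution, where $\mu=10.5$ and $\kappa=38/3$. The last row is rounded up and is valid for every degree distribution with $D=20$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$K$ & 1 & 2 & 3 & 5 & 10\\ \hline
Bound (\ref{eq:La}) & 9.9 & 106 & 1141 & $1.3\cdot10^5$ & $1.9\cdot10^{10}$\\
Theorem~\ref{thm:upper}(a) & 41 & 41 & 61 & 126 & 283\\ \hline
\end{tabular}
\caption{Upper bounds on the POA.}
\label{tab}
\end{table}

As the column $K=1$ shows, the explicit bound can exceed (\ref{eq:La}) when the exposure is small. The exact value $W$ never does.

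The example in \cite[Section V-C]{La}, whose POA is close to (\ref{eq:La}), has $\xi=0.95$, $L_P=5$ and $L_U=95$. There $(1-\xi)L_U=4.75<L_P$, so it lies just outside Assumption~\ref{assm}(a) and does not conflict with our results.

\section{Conclusions}\label{sec:conc}

Under the hypotheses of \cite{La}, we found the worst-case POA of each network exactly. When $\beta D\ge3$, we also found the worst case over networks within an absolute constant. For a fixed coverage level and loss ratio, the POA grows sublinearly in each of $K$ and $D$. Our upper bounds remain valid when $\beta D<3$, but we do not claim that the explicit ones are tight there.

\appendices

\section{Proof of Lemma~\ref{lem:thr}}\label{app:thr}

Fix an NE. If every node is protected, take $s=1$. Otherwise $e>0$, so $a_d$ is strictly increasing in $d$. As a function of $a_d$, the difference $\min\{C_{d,N},C_{d,I}\}-C_{d,P}$ increases with slope at least $\sigma>0$. It is nonnegative for protected nodes and nonpositive for the others. Hence no unprotected node has a larger degree than a protected one, and the NE is a state $s<1$. For $d=\delta(s)$ we have
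\[
\rho a_d+c\ge\min\{C_{d,N},C_{d,I}\}\ge(1-\xi)a_d,
\]
which is (\ref{eq:price}).

Among all protection vectors of total mass $u$, state $u$ maximizes both $\sum d\,y_d$ and $\sum d(d-1)y_d$. By (\ref{eq:SC}) it minimizes the social cost among them. For $u<s$, the inequality $e(u)\ge e(s)$ gives
\[
SC(u)-SC(s)\ge\int_u^s\!\big[(1-\rho)(1+\delta(x)e(s))-c\big]dx .
\]
The integrand is nonnegative, because protected nodes weakly prefer $P$ to $N$ at the NE. So the continuous function $SC(u)$ attains its minimum at some $t\ge s$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

For $s\le t$ we have $E(s)\ge E(t)$. Hence the ratio
\[
\frac{1+xs+E(s)}{1+xt+E(t)}
\]
is nonincreasing in $x\ge0$. Since $\delta$, and with it $k$, is lower semicontinuous, $F$ is upper semicontinuous and attains its maximum.

Take a game satisfying (C), and $s\le t$ as in Lemma~\ref{lem:thr}. By (C) and (\ref{eq:price}), $c-1+\rho\ge k(s)$. Therefore $SC(s)/SC(t)\le F(s,t)$.

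Conversely, fix $s<1$ and put $a=1+\delta(s)e(s)$. Choose
\[
c=\max\{1-\rho,\sigma a\}=1-\rho+k(s),\qquad c_I=c-\sigma a,
\]
together with $ded=0$ and $Cov=1+De_{\max}$. Assumption~\ref{assm} and (C) hold. In state $s$,
\[
C_{d,I}-C_{d,P}=\sigma(a_d-a).
\]
For $d\ge\delta(s)$ we also have $C_{d,N}-C_{d,P}\ge(1-\rho)a-c\ge0$. So $P$ is a cheapest action for $d\ge\delta(s)$, and the cheaper of $I$ and $N$ is a cheapest action for $d\le\delta(s)$. Thus state $s$ is realized by an NE, and the POA is at least $F(s,t)$ for every $t\ge s$. As $F(1,1)=1$, the formula for $W$ follows.

Finally,
\[
F(s,t)\le1+\frac{E(s)-E(t)}{1+k(s)t+E(t)}\le1+E(0).
\]
Equality holds throughout exactly when $s=0$, $E(t)=0$ and $k(0)t=0$. Now $E(t)=0$ means that $t=1$ and $\rho p_P=0$, and $k(0)=0$ means that $\sigma De_{\max}\le\xi$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Take a worst NE, and $s\le t$ as in Lemma~\ref{lem:thr}. We may assume $s<t$, since otherwise the POA is one. In this appendix, $\delta,v,\alpha,\gamma,\lambda,e$ denote values at $s$, and primed symbols denote values at $t$. Note that $\alpha>0$ and $e>0$. Put
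\[
r=\frac{E(s)}{SC(t)}=\frac{\mu\alpha e}{B(t)+\mu\alpha'e'},\quad z=v-v',\quad h=\lambda-\lambda'.
\]
From the definitions, $\alpha-\alpha'\le z$, $\gamma-\gamma'=\theta z$ and
\begin{equation}
h=\frac\theta\mu\int_s^t\delta(x)(\delta(x)-1)\,dx\le\theta(\delta-1)z. \label{eq:h}
\end{equation}
Since $\delta(\cdot)$ is nonincreasing with mean $\mu$, we have $1-v'\ge t$. Therefore
\begin{equation}
B(t)=ct+1-(1-\rho)t\ge ct+\alpha'. \label{eq:B}
\end{equation}
We also use the inequality
\begin{equation}
S(\lambda)\le(1+h)^{K-1}S(\lambda'). \label{eq:S}
\end{equation}
It holds because the coefficient of $h^j$ in $S(\lambda'+h)$ is $\sum_{i=j}^{K-1}\binom ij(\lambda')^{i-j}\le\binom{K-1}jS(\lambda')$.

\begin{lemma}\label{lem:key}
(i) $\POA\le\eta+r$. If (C) holds, then $\POA\le1+r$.

(ii) We have
\[
\delta t\le\frac{\mu\alpha\eta}r\quad\text{and}\quad z+(1-v)\frac\delta D\le\frac{\alpha\eta}r .
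\]

(iii) If $r>4\eta$, then $\alpha\le\frac43\alpha'$ and at least one of the following holds:
\begin{gather}
r\le\tfrac83(1+h)^{K-1}; \label{eq:alt1}\\
\gamma<2\theta z,\quad v<\alpha/2\quad\text{and}\quad\alpha<2\rho(1-v). \label{eq:alt2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
(i) We have $\POA\le B(s)/B(t)+r$. Under (C), $B$ is nondecreasing. Otherwise $B$ is decreasing, so $B(s)\le1$ and $B(t)\ge c+\rho\ge\sigma$ by (\ref{eq:price}).

(ii) By (\ref{eq:price}) and (\ref{eq:B}),
\[
\sigma\delta e\,t\le ct\le SC(t)=\mu\alpha e/r .
\]
This is the first claim. The second follows from it, because $\mu z\le\delta\cdot(t-s)$ and $\mu(1-v)\le Ds$.

(iii) By (ii), $z<\alpha/4$, so $\alpha'\ge3\alpha/4$. If $\gamma\le2\gamma'$, then $r\le\alpha e/(\alpha'e')$ and (\ref{eq:S}) give (\ref{eq:alt1}). Otherwise $\gamma<2(\gamma-\gamma')=2\theta z$. As $\gamma\ge\theta v$, we get $v<2z<\alpha/2$. The identity $\alpha=v+\rho(1-v)$ then gives $\alpha<2\rho(1-v)$.
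\end{IEEEproof}

{\em Parts (a) and (b).} By Lemma~\ref{lem:key}(i) it suffices to bound $r$, and we may assume $r>4\eta$. Put $H=\eta\Lambda/r$. Lemma~\ref{lem:key}(ii) gives $z\le\eta/r$, so
\begin{equation}
h\le\Lambda z\le H,\qquad \theta\mu z\le\Lambda z\le H. \label{eq:H}
\end{equation}
If
\begin{equation}
r\le4(1+H)^{K-1}, \label{eq:goal}
\end{equation}
then $r/4\le\Phi_K(\eta\Lambda/4)$ by the definition of $\Phi_K$, and we are done. In particular, we are done if (\ref{eq:alt1}) holds. So assume (\ref{eq:alt2}). There are two cases.

{\em Case 1: $K\ge2$ and $h\le\max\{1,\lambda'\}$.} We claim that
\[
S(\lambda)\le2(1+h)^{K-2}S(\lambda').
\]
For $h\le1$ this follows from (\ref{eq:S}). For $1<h\le\lambda'$ it follows from $S(\lambda)\le S(2\lambda')\le2^{K-1}S(\lambda')$.

Next, $\lambda'\le D\gamma'$ gives $S(\lambda')\le1+\lambda'S(\lambda')\le1+De'$. Using $\gamma=\gamma'+\theta z$ and (\ref{eq:H}), we obtain
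\begin{align*}
\mu e&\le2(1+h)^{K-2}\big(\mu e'+\theta\mu z(1+De')\big)\\
&\le2(1+H)^{K-2}\big(H+(1+H)\mu e'\big)\\
&\le2(1+H)^{K-1}(1+\mu e').
\end{align*}
By (\ref{eq:B}), $SC(t)\ge\alpha'(1+\mu e')$. Hence $r\le2(\alpha/\alpha')(1+H)^{K-1}$, which implies (\ref{eq:goal}).

{\em Case 2: $K=1$ or $h>\max\{1,\lambda'\}$.} Here $S(\lambda)\le2(2h)^{K-1}$. This is trivial for $K=1$. Otherwise it follows from $\lambda<2h$ and $2h>2$ by summing the geometric series.

Put $\zeta=2\rho\eta/r$. Lemma~\ref{lem:key}(ii) and (\ref{eq:alt2}) give $z\le\zeta$ and $\delta\le\zeta D$. Thus $h\le\Lambda\zeta^2$ by (\ref{eq:h}), and $\mu\gamma\le2\theta\mu z\le2\Lambda\zeta$.

Let $\chi=\rho$ if (C) holds and $\chi=1$ otherwise. Then $\alpha/B(t)\le2\chi$. Indeed, under (C) we have $B(t)\ge1$ and $\alpha<2\rho$, and in general $B(t)\ge\alpha'\ge3\alpha/4$. It follows that
\[
r\le2\chi\,\mu\gamma S(\lambda)\le8\chi\Lambda\zeta\,(2\Lambda\zeta^2)^{K-1}.
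\]
Substituting the value of $\zeta$ yields
\[
r^{2K}\le2^{3K+1}\chi\,(\rho\eta)^{2K-1}\Lambda^K .
\]
Since $2^{3K+1}\le4^{2K}$, we get $r\le4\rho\,\eta^{1-1/(2K)}\sqrt\Lambda$ under (C), and $r\le4(\rho\eta)^{1-1/(2K)}\sqrt\Lambda$ in general. This proves (a) and (b).

{\em Part (c).} Here $\delta=\mu=D$, so Lemma~\ref{lem:key}(ii) gives $t\le\eta/r$. Each of $\alpha',\gamma',\lambda'$ is at least $1-t$ times its value in state $0$. Therefore
\[
\frac1r\ge\frac{E(t)}{E(0)}\ge(1-t)^{K+1}\ge1-\frac{(K+1)\eta}r .
\]
So $r\le1+(K+1)\eta$, and Lemma~\ref{lem:key}(i) completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bound follows from Theorems~\ref{thm:exact} and \ref{thm:upper}(a), since $\Psi\ge1$ is nondecreasing and $\theta\le\beta$.

We record two inequalities, which are used again in the later appendices. In any network, let $0\le z\le w_D$ and $t=\mu z/D$. State $t$ protects only nodes of degree $D$, so $\lambda(t)=\lambda(0)-\theta(D-1)z$. From $W\ge F(0,t)$ and $k(0)\le\sigma De_{\max}$ we get
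\begin{equation}
\frac1W\le\sigma z+\frac{1+E(t)}{E(0)}. \label{eq:test}
\end{equation}
Also, for $h>0$, Jensen's inequality gives
\begin{equation}
S(1+h)=\frac Kh\int_0^h\!(1+x)^{K-1}dx\ge K\Big(1+\frac h2\Big)^{K-1}. \label{eq:jensen}
\end{equation}

Now set $p_P=0$, $p_U=1$, $\Lambda=\beta D$ and $\Psi=\Psi(\Lambda)$. Then $E(1)=0$. We may specify a degree distribution through its weights $w_d$, since $m_d\propto w_d/d$.

{\em Case 1: $\Psi\le3\eta$.} Take $m_D=1$. Then $1+E(0)=M$ and $k(0)\le\sigma M$, so
\[
F(0,1)\ge\frac M{1+\sigma M}\ge\frac{\min\{M,\eta\}}2\ge\frac{\min\{M,\Psi\}}6 .
\]

{\em Case 2: $\Psi=\Phi_K(\eta\Lambda/4)>3\eta$.} Put $h=\eta\Lambda/(2\Psi)$. Then $(1+h/2)^{K-1}=\Psi$ and $h<\Lambda/6$. Let $d=\lceil1/\beta\rceil$. Since $\Lambda\ge3$,
\[
\beta(d-1)<1<1+h<\tfrac23\Lambda\le\beta(D-1).
\]
So there are weights supported on $\{d,D\}$ with $\beta\kappa=1+h$. They satisfy $\beta(D-1)w_D>h$ and $\mu\beta\ge d\beta\ge1$.

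Apply (\ref{eq:test}) with
\[
z=\frac h{\beta(D-1)}\le\frac{3\eta}{4\Psi}.
\]
Then $\lambda(t)=1$, so $E(t)\le\mu\beta K$. By (\ref{eq:jensen}), $E(0)\ge\mu\beta K\Psi$. Hence $1/W\le3/(4\Psi)+2/\Psi<3/\Psi$.

{\em Case 3: $\Psi=\rho X>3\eta$, where $X=\eta^{1-1/(2K)}\sqrt\Lambda$.} Put $\omega=\eta^{1/(2K)}$. Then $X=\eta\sqrt\Lambda/\omega$, so $\sqrt\Lambda>3\omega$. Let
\[
b=\omega D/\sqrt\Lambda\ge1,\qquad d=\lceil2b\rceil\le3b<D .
\]
Take $m_d=m_D=1/2$ and $s=1/2$, so that $\delta(s)=d$. We have
\begin{gather*}
\lambda(s)=\frac{\beta d(d-1)}{D+d}\ge\frac{\beta b^2}D=\omega^2,\\
\mu e(s)=\frac{\beta d}2S(\lambda(s))\ge\beta b\,\omega^{2K-2}=X .
\end{gather*}
Since $E(s)\ge\rho\mu e(s)$ and $\mu\ge D/2$,
\[
\frac1{F(s,1)}\le\frac{1+\sigma d\,e(s)}{\rho\mu e(s)}\le\frac1{\rho X}+\frac{6\sigma b}{\rho D}=\frac7{\rho X}.
\]
Thus $W\ge\Psi/7$. The three cases are exhaustive.

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

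{\em Part (a).} We use the notation of Appendix~\ref{app:upper}, and may assume $r>4\eta(1+\kappa)$. Since $\sum_dd^2m_d=\mu(1+\kappa)$, the Cauchy--Schwarz inequality gives
\[
\mu^2(1-v)^2=\Big(\int_0^s\delta(x)\,dx\Big)^2\le s\,\mu(1+\kappa).
\]
Suppose that (\ref{eq:alt2}) holds. Then $v<1/2$, and Lemma~\ref{lem:key}(ii) yields
\[
r\le\frac{\mu\alpha\eta}s\le\frac{\alpha\eta(1+\kappa)}{(1-v)^2}<4\eta(1+\kappa),
\]
a contradiction. So (\ref{eq:alt1}) holds.

Apply H\"older's inequality to the integral in (\ref{eq:h}), with the measure $\delta(x)\,dx/\mu$. This gives
\[
h\le\theta\nu_qz^{1/q^*}\le\theta\nu_q(\eta/r)^{1/q^*}.
\]
By (\ref{eq:alt1}), $\ln(3r/8)\le Kh$. Hence
\begin{equation}
r\,\big(\ln(3r/8)\big)^{q^*}\le\eta\,(K\theta\nu_q)^{q^*}. \label{eq:mom}
\end{equation}
As $\ln(3r/8)>\ln(3/2)>1/3$, the claim follows from Lemma~\ref{lem:key}(i).

{\em Part (b), $q>1$.} We have $\kappa\le\nu_q\le\nu$. So either $r\le\max\{4\eta(1+\nu),\sqrt K\}$, or (\ref{eq:mom}) holds with $r>\sqrt K$. In both cases $r=O((K/\ln K)^{q^*})$.

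For the lower bound, let $K$ be large, $\beta=p_U=1$ and $p_P=0$. Put
\[
h=\frac{4q^*\ln K}K,\qquad D=\Big\lfloor\Big(\frac{\nu^q-1}{2h}\Big)^{1/(q-1)}\Big\rfloor .
\]
Take $w_D=z=h/(D-2)$ and $w_2=1-z$. Then $\kappa=1+h$ and $\nu_q^q\le1+2hD^{q-1}\le\nu^q$. In (\ref{eq:test}) we have $\lambda(t)\le1$, so $E(t)\le\mu K$. With (\ref{eq:jensen}) this gives
\[
\frac1W\le\sigma z+2\Big(1+\frac h2\Big)^{1-K}=O(h^{q^*})+K^{-2q^*+o(1)},
\]
which is $O((\ln K/K)^{q^*})$.

{\em Part (b), $q=1$.} Since $\mu\le1+\kappa$, Theorem~\ref{thm:exact} gives $W\le1+(1+\nu)S(\nu)$. For the lower bound, let $\beta=p_U=1$, $p_P=0$, $w_D=z=\nu/(D-1)$ and $w_1=1-z$. Then $\kappa=\nu$ and $E(0)=\mu S(\nu)$. In (\ref{eq:test}) we have $\lambda(t)=0$, so $E(t)\le\mu$ and $1/W\le\sigma z+2/S(\nu)$. Letting $D\to\infty$ shows that the supremum is at least $S(\nu)/2$. Finally, $S(\nu)=\Theta(\nu^K)$.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

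Let $\lambda_0=\beta p_U\kappa>1$ and $g=\theta(D-1)/\lambda_0$. We must show that $W=(1+o(1))\,\eta gK/\ln K$.

For the lower bound, apply (\ref{eq:test}) with $z=\ln K/(gK)$, which is at most $w_D$ for large $K$. Then $\lambda(t)=\lambda_0(1-\ln K/K)$, and so
\[
\frac{E(t)}{E(0)}\le\frac{S(\lambda(t))}{S(\lambda_0)}=(1+o(1))\Big(1-\frac{\ln K}K\Big)^K=O\Big(\frac1K\Big).
\]
Since $E(0)$ grows exponentially, $1/W\le(1+o(1))\,\sigma\ln K/(gK)$.

For the upper bound, take a game that attains $W$ and use the notation of Appendix~\ref{app:upper}. By Lemma~\ref{lem:key}(i), $r\ge W-1$, so the lower bound gives $\ln r\ge(1-o(1))\ln K$. By Lemma~\ref{lem:key}(ii), $s<t\le\mu\eta/r\to0$. Hence $\alpha/\alpha'\to1$, $\gamma/\gamma'\to1$ and $\lambda'\to\lambda_0$. Consequently,
\[
r\le\frac{E(s)}{E(t)}\le(1+o(1))\Big(1+\frac h{\lambda'}\Big)^{K-1}.
\]
By (\ref{eq:h}) and Lemma~\ref{lem:key}(ii), $h\le\theta(D-1)\eta/r$. Taking logarithms gives $r\ln r\le(1+o(1))\,\eta gK$. Therefore $W\le1+r\le(1+o(1))\,\eta gK/\ln K$.

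\end{document}
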